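# What the distribution of overlaps knows about the shape of a random quantum network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the onset of anticoncentration, the overlaps of a chaotic state with the computational basis are predicted to follow one law on an open chain and another on a ring. We ask how much of the shape of a system such a law records. We join long wires into an arbitrary finite connected graph, prepare an entangled pair on each bond, and apply a Haar-random gate on each site. When the bond purities vanish and their sum along each wire tends to a finite positive length, we prove that the histogram of overlaps converges to an explicit law. Its moments obey a trace formula, which reveals the total length, the number of independent cycles and the shortest cycle length of every network. For rationally independent wire lengths, the law determines the network up to an explicit equivalence (equal total length and isometric cycle spaces), and nothing finer can be recovered. A simple 3-connected network with such lengths is recovered up to isometry. For arbitrary lengths, only finitely many equivalence classes can share a law.

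## I. Introduction

The rescaled output probabilities of a deep random circuit follow the Porter–Thomas (PT) law $e^{-w}$ [1]. This fact underlies cross-entropy benchmarking [2], and convergence in distribution has recently been proved for brick-wall circuits of polynomial depth [3,4]. The PT law retains no trace of how the qubits were arranged.

Christopoulos, Chan and De Luca [5] found that some memory survives when the system size is comparable to the Thouless length. They predicted $w=w_0g$, with $w_0$ distributed as PT. The independent factor $g$ is log-normal on an open chain and is the trace of a random matrix exponential on a ring. Later work treated random matrix product states and square lattices [6], finite-size corrections [7] and noise [8].

A histogram of overlaps discards the bitstrings, and with them every reference to position. It nevertheless distinguishes a chain from a ring. In this paper we ask what else it distinguishes, and whether the shape of the system can be recovered from it.

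A *network* $\Gamma$ is a finite connected graph $(V,E)$ with at least one edge and with edge lengths $x_e>0$. Loops and multiple edges are allowed. We write $x(F)=\sum_{e\in F}x_e$. The total length is $X=x(E)$, and the number of independent cycles is $b=|E|-|V|+1$.

To define the circuit, replace each edge by a *wire*, a long path of sites and bonds. The vertices of $\Gamma$ are sites too.

- On each bond $\beta$, prepare a state $\sum_{i=1}^{M_\beta}\sqrt{p_{\beta,i}}\,|ii\rangle$ and give one half to each end. The Schmidt spectrum $p_\beta$ is arbitrary. Its purity is $\pi_\beta=\sum_ip_{\beta,i}^2$.
- On each site $j$, of dimension $q_j=\prod_{\beta\ni j}M_\beta$, apply an independent Haar-random unitary.

The output $|\Psi\rangle$ has overlaps $w_{\mathbf a}=\mathcal N|\langle\mathbf a|\Psi\rangle|^2$, where $\mathcal N=\prod_jq_j$. The scaling limit is any sequence of such circuits with

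$$\max_\beta\pi_\beta\to0,\qquad \sum_{\beta\in e}\pi_\beta\to x_e\quad(e\in E).\tag{1}$$

Lengths are thus measured in units of the inverse purity, which is the Thouless length of Ref. [5]. For maximally entangled pairs of dimension $M$, a wire has about $x_eM$ sites and each gate acts on $O(\log M)$ qubits.

In the limit, a wire of length $x$ is described by a random summable sequence $\lambda^{(x)}_1\ge\lambda^{(x)}_2\ge\dots\ge0$, constructed in Appendix B. Take independent copies $\lambda^e$ of $\lambda^{(x_e)}$. At each vertex take an array $T^v$ of independent standard complex Gaussians, with one index for each incident edge. Define

$$w_\Gamma=\Bigg|\sum_{i\in\mathbb N^E}\ \prod_{e}\sqrt{\lambda^e_{i_e}}\ \prod_{v}T^v_{i(v)}\Bigg|^2,\tag{2}$$

where $i(v)$ lists the indices of the edges at $v$. The monomials in the $T^v$ are orthonormal, so the sum converges in $L^2$. As in Ref. [5], $A$ denotes the adjacency matrix of the transposition graph of $S_k$.

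**Theorem 1 (limit law).** *In the limit (1), $\mathcal N^{-1}\sum_{\mathbf a}f(w_{\mathbf a})\to\mathbb E f(w_\Gamma)$ in probability for every bounded continuous $f$. For every integer $k\ge1$,*

$$\lim\mathbb E\,w_{\mathbf a}^k=\mathbb E\,w_\Gamma^k=m_k(\Gamma):=\sum_{\sigma\in S_k^V}\ \prod_{e=uv}\big[e^{x_eA}\big]_{\sigma_u,\sigma_v}.\tag{3}$$

The geometry becomes visible in the high moments.

**Theorem 2 (trace formula).** *For every network there are a locally finite set $\mathcal L\subset[0,\infty)$ and rational functions $R_\ell$, $\ell\in\mathcal L$, positive for large $k$, such that for every $\Lambda>0$, as $k\to\infty$,*

$$m_k=(k!)^{1-b}\,e^{X\binom k2}\Bigg[\sum_{\ell\in\mathcal L,\ \ell\le\Lambda}R_\ell(k)\,e^{-k\ell}+O(e^{-k\Lambda})\Bigg].\tag{4}$$

*Here $R_0=1$, and $\mathcal L$ contains the length of every union of cycles. If $b\ge1$, the least positive $\ell$ is the shortest cycle length, and its coefficient is $(k-1)^2$ times the number of shortest cycles. Moreover, as $y\to\infty$,*

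$$\log\operatorname{Prob}(w_\Gamma>e^y)=-\frac{y^2}{2X}+\frac{1-b}{X}\,y\log y+O(y).\tag{5}$$

The Euler characteristic $1-b$ therefore appears in the tail. The chain and the ring are the first two of infinitely many distinct families of laws.

A *cycle* is the edge set of a simple closed path. The *cycle space* $\mathcal C$ consists of the edge-disjoint unions of cycles. Under symmetric difference it is a vector space of dimension $b$ over $\mathbb F_2$. We call two networks *equivalent* if $X=X'$ and some linear isomorphism $\mathcal C\to\mathcal C'$ preserves lengths. A simple 3-connected network is equivalent only to networks isometric to it (Sec. IV).

**Theorem 3 (reconstruction).**

*(a) Equivalent networks have the same overlap law.*

*(b) Suppose that $m_k(\Gamma)=m_k(\Gamma')$ for all $k$. If the lengths of $\Gamma$ are linearly independent over $\mathbb Q$, or if $b\le2$, then $\Gamma$ and $\Gamma'$ are equivalent. Nothing else is assumed about $\Gamma'$.*

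*(c) For each $b$ there are finite constants $N,K,h$ such that, for networks with $b$ independent cycles:*

- *at most $N$ equivalence classes share a moment sequence;*
- *if two such networks share their first $K$ moments, they share all moments;*
- *the conclusion of (b) holds whenever the lengths of $\Gamma$ satisfy no integer relation $\sum_e\gamma_ex_e=0$ with $0<\max_e|\gamma_e|\le h$.*

Several ingredients are known. Permutation spin models on general graphs come from random tensor networks [9,10]. The sequence $\lambda^{(x)}$ is the critical limit of long random matrix products [11–13]. By an identity of Jones and O'Connell [14], it is also the limiting spectrum of the normalized matrix exponential in Ref. [5]. By the Torelli theorem of Caporaso and Viviani [15], our equivalence amounts to equal total length and isomorphic tropical Jacobians.

Theorem 3 is modelled on inverse spectral theorems for quantum graphs [16,17] and hyperbolic surfaces [18–20], where the data are Laplace eigenvalues. To our knowledge, the laws (2) for branched networks, their trace formula and the inverse problem for overlaps have not been considered before. Sections II–IV prove the three theorems in turn, with technical steps in the appendices.

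## II. Ginibre wires and the limit law

For a fixed bitstring, the amplitude is multilinear in one row $u_j$ of each gate. Write $\sqrt{\mathcal N}\langle\mathbf a|\Psi\rangle=Z(\sqrt q\,u)$, where $Z$ contracts the pair states with one vector per site. We replace each $\sqrt{q_j}u_j$ by a standard complex Gaussian vector $T_j$. Appendix A shows that this changes neither the limit law nor the limit moments, and that convergence in law implies convergence of the histogram.

Wick's theorem gives

$$\mathbb E|Z(T)|^{2k}=\sum_{\{\sigma_j\}}\prod_{\beta=ij}f_\beta(\sigma_i\sigma_j^{-1}),\qquad f_\beta(\sigma)=\prod_{\text{cycles }c\text{ of }\sigma}\operatorname{tr}p_\beta^{|c|}.$$

Since $\operatorname{tr}p_\beta^m\le\pi_\beta^{m/2}$ for $m\ge2$, the transfer matrix of a bond at fixed $k$ is

$$f_\beta(\sigma\tau^{-1})=\delta_{\sigma,\tau}+\pi_\beta A_{\sigma,\tau}+O(\pi_\beta^{3/2}).\tag{6}$$

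The product of these matrices along a wire tends to $e^{x_eA}$. Hence the moments tend to $m_k(\Gamma)$.

Moments growing like $e^{Xk^2/2}$ need not determine a distribution, so we prove convergence in law separately. Label the bonds of a wire by $0,\dots,L$ and regard each $p_\beta$ as a diagonal matrix. Contracting the inner sites gives

$$\mathcal G=p_L^{1/2}\,T_L\,p_{L-1}^{1/2}\cdots T_1\,p_0^{1/2},$$

where the $T_j$ are now rectangular Ginibre matrices.

**Lemma 1** (Appendix B). *In the limit (1), the decreasing eigenvalue sequence of $\mathcal G^\dagger\mathcal G$, padded with zeros, converges in law in $\ell^1$. The law of the limit $\lambda^{(x)}$ depends only on the length $x$ of the wire. If the $y_i$ are independent standard complex Gaussians, then $\sum_i\lambda^{(x)}_i|y_i|^2$ has the law of $e^{\sqrt x\,\xi-x/2}$, with $\xi$ standard normal.*

Condition on all the wires and take their singular value decompositions. The unitary factors can be absorbed into the Gaussian tensors at the vertices of $\Gamma$, whose laws do not change. Thus $|Z(T)|^2$ has exactly the law (2), with the finite spectra in place of $\lambda^e$.

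The sum in (2) is a bounded multilinear map of the vectors $\sqrt{\lambda^e}\in\ell^2$ into $L^2$, and $\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2\le\|\lambda-\lambda'\|_1$. Lemma 1 therefore gives $|Z(T)|^2\to w_\Gamma$ in law. Every moment is bounded along the sequence, so $\mathbb Ew_\Gamma^k=m_k(\Gamma)$. This proves Theorem 1. ∎

Fix a vertex $v$. The sum in (2) is the contraction of $T^v$ with an independent vector $\psi$. Consequently

$$w_\Gamma=w_0\,g_\Gamma,\qquad g_\Gamma=\|\psi\|^2,$$

where $w_0$ is PT and independent of $g_\Gamma$. The law of $g_\Gamma$ does not depend on $v$, because it is determined by $\operatorname{Prob}(w_\Gamma>y)=\mathbb Ee^{-y/g_\Gamma}$. A single edge gives the log-normal variable of Lemma 1, and a single loop gives $\sum_i\lambda_i^{(x)}$. These are the two laws of Ref. [5].

## III. Trace formula for the moments

The eigenvalues of $A$ are $\nu(\rho)=\sum_i\binom{\rho_i}2-\sum_i\binom{\rho^{\rm t}_i}2$, indexed by partitions $\rho\vdash k$ [5]. The spectral projectors have entries $d_\rho\chi_\rho(\sigma\tau^{-1})/k!$, where $\chi_\rho$ and $d_\rho$ are the irreducible character and its dimension. Inserting them in (3) gives

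$$m_k=(k!)^{1-b}\sum_{\boldsymbol\rho}c_{\boldsymbol\rho}\,e^{\sum_ex_e\nu(\rho_e)},\qquad c_{\boldsymbol\rho}=\mathbb E_\sigma\prod_{e=uv}d_{\rho_e}\chi_{\rho_e}(\sigma_u\sigma_v^{-1}).\tag{7}$$

Here $\boldsymbol\rho$ assigns a partition to each edge, and the $\sigma_v$ are independent and uniform.

Write $\rho_e=(k-n_e,\mu_e)$, so that $\mu_e\vdash n_e$ is the part below the first row. Then

$$\nu(\rho_e)=\binom k2-kn_e+\binom{n_e}2+\nu(\mu_e).$$

After factoring out $(k!)^{1-b}e^{X\binom k2}$, the terms with a given vector $n=(n_e)$ add up to $r_n(k)\,e^{-k\,x\cdot n}$, where

$$r_n(k)=\sum_{\{\mu_e\vdash n_e\}}c_{\boldsymbol\rho}\;e^{\sum_ex_e\left[\binom{n_e}2+\nu(\mu_e)\right]}.$$

Call $F\subseteq E$ *bridgeless* if it is a union of cycles, possibly empty. Let $1_F$ be its indicator vector and $\mathcal C(F)$ its cycle space.

**Lemma 2** (Appendix C). *Every $c_{\boldsymbol\rho}$ is nonnegative, and each $r_n$ agrees with a rational function for large $k$. Let $\mathcal S$ be the set of $n$ for which this function is nonzero. Then:*

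*(i) $1_F\in\mathcal S$ for every bridgeless $F$.*

*(ii) If $n\in\mathcal S$ has support $F$, then $F$ is bridgeless and $n$ is a real linear combination of the vectors $1_z$, $z\in\mathcal C(F)$.*

Set

$$\mathcal L=\{x\cdot n:\ n\in\mathcal S\},\qquad R_\ell=\sum_{x\cdot n=\ell}r_n.$$

By positivity, terms with the same exponent cannot cancel.

It remains to bound the error in (4). If $\rho=(k-n,\mu)$, then $\nu(\rho)\le k(\rho_1-1)/2=\binom k2-kn/2$ and $d_\rho\le\binom knd_\mu$. We also have $c_{\boldsymbol\rho}\le\prod_ed_{\rho_e}^2$ and $\sum_{\mu\vdash n}d_\mu^2=n!$. The terms with $x\cdot n>4\Lambda$ therefore contribute at most

$$\sum_{x\cdot n>4\Lambda}\prod_e\frac{(k^2e^{-kx_e/2})^{n_e}}{n_e!}\le e^{-k\Lambda}\exp\Big(\sum_ek^2e^{-kx_e/4}\Big)=O(e^{-k\Lambda}).$$

The finitely many terms with $\Lambda<x\cdot n\le4\Lambda$ are also $O(e^{-k\Lambda})$. This proves (4).

Suppose that the support of $n$ is a single cycle. Then $c_{\boldsymbol\rho}$ is the trace of the product of the projectors around that cycle, so

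$$c_{\boldsymbol\rho}=\begin{cases}d_\rho^2&\text{if all its edges carry the same }\rho,\\0&\text{otherwise.}\end{cases}\tag{8}$$

By Lemma 2(ii), the least positive exponent comes only from vectors $1_C$ with $C$ a shortest cycle. Each contributes $d_{(k-1,1)}^2=(k-1)^2$. Appendix D deduces (5) from (4), which completes the proof of Theorem 2. ∎

The moments determine everything in (4). Their growth gives first $X$ and then $b$. Two different families of coefficients $R_\ell$ cannot describe the same sequence, since the least exponent at which they differ would dominate the difference.

## IV. Reconstruction of the network

### Changes that the overlaps cannot detect

Three operations preserve the law of $w_\Gamma$.

*Erasing a vertex of degree two.* Two distinct edges meeting at such a vertex can be joined and their lengths added. Both networks are limits of the same circuits, so Theorem 1 applies.

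*Regluing at a cut vertex.* Suppose that two subnetworks meet only at $v$. The vector $\psi$ at $v$ is then a tensor product of independent vectors, so $g_\Gamma=g_{\Gamma_1}g_{\Gamma_2}$. By induction, $g_\Gamma$ is distributed as a product of independent factors, one for each block, however the blocks are attached.

*Twisting.* Suppose that two subnetworks meet exactly at $u$ and $v$, and reattach one of them with $u$ and $v$ exchanged. Condition on everything except $T^u$ and $T^v$. The amplitude is the contraction of $T^u\otimes T^v$ with a vector $\psi_1\otimes\psi_2$. By unitary invariance, its law depends only on the Schmidt coefficients of $\psi_1$ and $\psi_2$ between $u$ and $v$. The twist transposes $\psi_1$ and preserves these coefficients.

We use these operations to simplify $\Gamma$. First contract all bridges, and call their total length $x_0$. Each bridge is a block and contributes a log-normal factor.

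Next, suppose that two edges $e,f$ form a cut. Twist the subnetwork made of $e$ and one side of the cut. The edges $e$ and $f$ now meet at a vertex of degree two, which we erase. Repeating this step leaves a *core*, which has no cut of one or two edges. Up to twists, it is the 3-edge connectivization of Ref. [15].

The reduction preserves the cycle space and its lengths, and

$$w_\Gamma\overset{\rm law}{=}e^{\sqrt{x_0}\,\xi-x_0/2}\,w_{\rm core}\tag{9}$$

with independent factors. The core of a tree is a point, for which $w_{\rm core}=w_0$. A core has either one vertex or minimum degree at least three, so it has at most $3b$ edges.

*Proof of Theorem 3(a).* For $z\in\mathcal C$, let $z_e\in\{0,1\}$ indicate whether $e\in z$. On a core, the characters $z\mapsto(-1)^{z_e}$ of $\mathcal C$ are nontrivial and distinct, because the edge sets orthogonal to $\mathcal C$ are exactly the cuts. Therefore

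$$x(z)=\tfrac12\sum_ex_e\big[1-(-1)^{z_e}\big]$$

is the Fourier expansion of the length function. By its uniqueness, a length-preserving isomorphism of cycle spaces comes from a length-preserving bijection between the edges of the cores. This is the character proof of MacWilliams' theorem on equivalent codes [21].

The bijection maps cycles to cycles, and $X=X'$ gives $x_0=x_0'$. Whitney's theorem [22] states that an edge bijection preserving cycles is realized by regluings at cut vertices and twists. The two cores therefore have the same law, and (9) finishes the proof. ∎

A simple 3-connected network is its own core. Its subdivisions have no cut vertex, and a twist can only reverse a piece of one edge. Every network equivalent to it is thus isometric to it.

### Recovering the cycle space

*Proof of Theorem 3(b) for independent lengths.* By Sec. III, $X=X'$, $b=b'$ and $\mathcal L=\mathcal L'$. It remains to find a length-preserving isomorphism of cycle spaces.

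By (9), passing to a core does not change $\mathcal L$. Core lengths are sums over disjoint sets of original edges, so those of $\Gamma$ remain independent. We may therefore replace both networks by their cores.

*Step 1: an integer linear map.* For every edge $e'$ of $\Gamma'$, both $E'$ and $E'\setminus\{e'\}$ are bridgeless. By Lemma 2(i),

$$x'_{e'}=x'(E')-x'(E'\setminus\{e'\})\ \text{ is a difference of two elements of }\mathcal L.\tag{10}$$

In particular, $x'_{e'}$ is an integer combination of the $x_e$. By independence there is a unique linear map $\phi:\mathbb Z^{E'}\to\mathbb Z^E$ with

$$x\cdot\phi(n')=x'\cdot n'.$$

Since $\mathcal L=\mathcal L'$, independence also gives $\phi(\mathcal S')=\mathcal S$. Hence $\phi(1_F)$ has nonnegative entries for every bridgeless $F\subseteq E'$.

*Step 2: every cycle $C$ of $\Gamma$ is the image of a cycle of $\Gamma'$.* Choose $n'\in\mathcal S'$ with $\phi(n')=1_C$, and let $F$ be its support. It is bridgeless, so each of its edges lies in exactly half of the elements of $\mathcal C(F)$. Thus

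$$\phi(1_F)=\frac2{|\mathcal C(F)|}\sum_{z\in\mathcal C(F)}\phi(1_z),\tag{11}$$

and every vector in this sum is nonnegative.

Let $e\in C$. By Lemma 2(ii), $1_C=\phi(n')$ is a linear combination of the $\phi(1_z)$, so one of them is nonzero at $e$. By (11), the integer $\phi(1_F)_e$ is positive. Hence $\phi(1_F)\ge1_C$ entrywise, and

$$x'(F)=x\cdot\phi(1_F)\ge x(C)=x'\cdot n'\ge x'(F).$$

Equality holds throughout, so $\phi(1_F)=1_C$.

Now take any cycle $C'\subseteq F$. By (11), $\phi(1_{C'})$ vanishes outside $C$. Its support is nonempty and bridgeless, so it is all of $C$. Thus $\phi(1_{C'})\ge1_C$, while $x'(C')\le x'(F)=x(C)$. It follows that $\phi(1_{C'})=1_C$.

*Step 3: reduction modulo two.* Let $\bar\phi:\mathbb F_2^{E'}\to\mathbb F_2^E$ be the reduction of $\phi$. Step 2 gives $\bar\phi(\mathcal C')\supseteq\mathcal C$. Both cycle spaces have dimension $b$, so $\bar\phi$ restricts to an isomorphism $\mathcal C'\to\mathcal C$.

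Let $z'\in\mathcal C'$ and $z=\bar\phi(z')$. The vector $\phi(1_{z'})$ is nonnegative and is odd on $z$, so $x'(z')\ge x(z)$.

For the opposite inequality, split $z$ into edge-disjoint cycles $C_i$ and let $C_i'$ be the cycles from Step 2. By injectivity, $z'$ is the symmetric difference of the $C_i'$. Therefore

$$x'(z')\le\sum_ix'(C_i')=\sum_ix(C_i)=x(z).$$

So $\bar\phi$ preserves lengths. ∎

*Proof of Theorem 3(b) for $b\le2$.* For $b=0$ the class is fixed by $X$. For $b=1$ it is fixed by $X$ and the length of the only cycle.

For $b=2$ the core is a figure eight or a theta graph. Let $\ell_1\le\ell_2\le\ell_3$ be the lengths of the nonzero elements of $\mathcal C$. By (8), the terms of (4) supported on a single cycle form a series that depends only on the length of that cycle. The terms supported on the whole core have exponent at least $\ell_3$.

The least positive exponent is $\ell_1$. After subtracting the series of one cycle of that length, it is $\ell_2$. After subtracting the series of one cycle of length $\ell_2$, it is $\ell_3$. These three numbers and $X$ fix the class, because every permutation of the nonzero elements of $\mathbb F_2^2$ is linear. ∎

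Part (c) is proved in Appendix E.

## V. Generalisation and discussion

The expansion (4) and the reconstruction use only the moments (3). They apply to any model whose moments are given by bond weights of the form (6). An example is the large-$q$ weight of the random phase model derived in Ref. [5],

$$e^{-\epsilon t[k-n_{\rm F}(\sigma\tau^{-1})]}=\delta_{\sigma,\tau}+e^{-2\epsilon t}A_{\sigma,\tau}+O(e^{-3\epsilon t}),$$

where $n_{\rm F}$ counts fixed points. On wires of $L_e$ bonds it gives (3) with $x_e=\lim L_ee^{-2\epsilon t}$. Convergence in law has been proved here only for the circuits of Sec. I. We do not claim it for the random phase model or for brick-wall circuits of fixed local dimension.

One case of the inverse problem remains open. For $b\ge3$, we have not decided whether inequivalent networks can ever share a law. Theorem 3(c) bounds the number of classes that could, and confines their core lengths to finitely many rational hyperplanes for each $b$. Its constants are not explicit. Our results also concern what the exact limit law determines, and give no bound on the number of samples needed to extract it.

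## Appendix A: Haar gates and self-averaging

Put $\eta=\sum_j1/q_j$. Since $1/M_\beta\le\pi_\beta$, an inner site between bonds $\beta,\beta'$ has $1/q_j\le\pi_\beta\pi_{\beta'}$. Hence $\eta\le(|V|+\sum_\beta\pi_\beta)\max_\beta\pi_\beta\to0$.

At each site take independent standard Gaussian vectors $T_j,T_j'$. Gram–Schmidt orthonormalization produces $u_j,u_j'$, distributed as two distinct rows of a Haar unitary. The norm of $T_j$ is independent of $u_j$, so

$$\mathbb E|Z(T)|^{2k}=\mathbb Ew_{\mathbf a}^k\ \prod_j\prod_{i=0}^{k-1}(1+i/q_j).$$

The product lies between $1$ and $e^{k^2\eta}$. The limit moments therefore agree.

By unitary invariance, $\mathbb E[\sqrt{q_j}\,T_j'u_j'^\dagger]=\kappa_j'\mathbb 1$. Taking the trace gives $\kappa_j'=\mathbb E\sqrt s$, where $q_js$ is a sum of $q_j-1$ independent unit exponentials. The inequality $\sqrt s\ge1+\frac12(s-1)-\frac12(s-1)^2$ yields $\kappa_j'\ge1-1/q_j$. By multilinearity,

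$$\mathbb E\big|Z(T')-Z(\sqrt q\,u')\big|^2=2-2\prod_j\kappa_j'\le2\eta.$$

The same bound holds for $T$ and $u$, where the sum has $q_j$ exponentials.

Now let $\mathbf a,\mathbf a'$ differ at every site. Since $Z(T)$ and $Z(T')$ are independent, $(w_{\mathbf a},w_{\mathbf a'})$ converges in law to two independent copies of $w_\Gamma$. All such pairs have the same joint law, and they make up a fraction at least $1-\eta$ of all pairs. Thus $\mathcal N^{-1}\sum_{\mathbf a}f(w_{\mathbf a})$ has mean tending to $\mathbb Ef(w_\Gamma)$ and variance tending to zero.

## Appendix B: Spectrum of a single wire

References [11–13] treat Ginibre products and classes of invariant ensembles. We need arbitrary Schmidt spectra and convergence in $\ell^1$, so we prove Lemma 1 directly. Let $\lambda$ be the spectrum of $\mathcal G^\dagger\mathcal G$.

*Tightness.* Let $e_r$ be the $r$-th elementary symmetric polynomial. The $r\times r$ minors of a standard Gaussian matrix are orthogonal in $L^2$, each with second moment $r!$. The Cauchy–Binet formula then gives

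$$\mathbb E[r!\,e_r(\lambda)]=\prod_{\beta=0}^Lr!\,e_r(p_\beta).$$

In particular $\mathbb E\sum_i\lambda_i=1$. By (6),

$$r!\,e_r(p_\beta)=\sum_{\sigma\in S_r}\operatorname{sgn}(\sigma)f_\beta(\sigma)=1-\tbinom r2\pi_\beta+O(\pi_\beta^{3/2}),$$

so the product tends to $e^{-x\binom r2}$.

The quantity $r!\,e_r(\lambda)$ is a sum over ordered choices of $r$ distinct indices. At each choice the available mass is at least $\sum_{i\ge r}\lambda_i$. Thus $(\sum_{i\ge r}\lambda_i)^r\le r!\,e_r(\lambda)$, and Jensen's inequality gives

$$\limsup\ \mathbb E\sum_{i\ge r}\lambda_i\le e^{-x(r-1)/2}.$$

The laws of $\lambda$ are therefore tight in $\ell^1$.

*A finite-dimensional probe.* Fix $r$ and let $Y$ be an independent $M_0\times r$ standard Gaussian matrix. Then

$$P_r:=Y^\dagger\mathcal G^\dagger\mathcal GY\overset{\rm law}{=}\sum_i\lambda_i\,y_iy_i^\dagger,\tag{B1}$$

with independent standard Gaussian vectors $y_i\in\mathbb C^r$.

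For a fixed matrix $B$, the law of $T_jB$ depends only on $B^\dagger B$. Induction along the wire shows that $P_r$ has the law of $Q^\dagger Q$, where

$$Q=W_L^{1/2}\cdots W_0^{1/2},\qquad W_\beta=\sum_ip_{\beta,i}\,y_{\beta,i}y_{\beta,i}^\dagger,$$

and the $y_{\beta,i}\in\mathbb C^r$ are independent standard Gaussians.

The matrix $\Delta=W_\beta-\mathbb 1$ is centred, with $\mathbb E\Delta_{ij}\Delta_{lm}=\pi_\beta\delta_{im}\delta_{jl}$ and $\mathbb E\|\Delta\|^4=O(\pi_\beta^2)$. Let $H_t$ be Hermitian Brownian motion with covariance $t\,\delta_{im}\delta_{jl}$. Uniformly for $s\ge-1$,

$$\sqrt{1+s}=1+\tfrac s2-\tfrac{s^2}8+O(|s|^3),\qquad|\sqrt{1+s}-1|\le|s|.$$

So, up to errors $O(\pi_\beta^{3/2})$, the increment $W_\beta^{1/2}-\mathbb 1$ has mean $-\frac r8\pi_\beta\mathbb 1$ and the covariance of $\frac12H_{\pi_\beta}$. Its third absolute moment is $O(\pi_\beta^{3/2})$. By Lindeberg's invariance principle, the partial sums of these increments, run on the clock $\sum\pi_\beta$, converge to $\frac12H_t-\frac r8t\,\mathbb 1$.

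We now use the stability theorem of Kurtz and Protter [23]. Suppose that driving semimartingales converge in law, with martingale parts bounded in $L^2$ and drifts of uniformly bounded variation. Then the solutions of a Lipschitz stochastic equation driven by them converge in law. The estimates above verify these hypotheses. Hence $Q$ converges in law to $Q_x$, where

$$dQ_t=\big(\tfrac12dH_t-\tfrac r8dt\big)Q_t,\qquad Q_0=\mathbb 1.$$

*Identification.* Changing $\lambda$ to $\lambda'$ changes the sum in (B1) by at most $r\|\lambda-\lambda'\|_1$ in expected trace norm. For every subsequential limit $\lambda$ and every $r$, that sum therefore has the law of $Q_x^\dagger Q_x$.

These laws determine the law of $\lambda$, as in the ergodic method of Ref. [24]. Indeed, truncating $r^{-1}\sum_i\lambda_iy_iy_i^\dagger$ to $i\le I$ costs $\sum_{i>I}\lambda_i$ in expected trace norm, given $\lambda$. The vectors $y_i/\sqrt r$ with $i\le I$ become orthonormal as $r\to\infty$. Since the trace norm bounds the $\ell^1$ distance between ordered spectra, the spectrum of $r^{-1}\sum_i\lambda_iy_iy_i^\dagger$ tends to $\lambda$ in probability.

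The limit is thus unique: $\lambda^{(x)}$ is the limit in law of the spectrum of $Q_x^\dagger Q_x/r$ as $r\to\infty$. For $r=1$ we have $|Q_x|^2=e^{H_x-x/2}$, which is the last claim of the lemma. ∎

## Appendix C: Coefficients of the trace formula

We prove Lemma 2.

*Positivity.* Realize each $\rho_e$ by real orthogonal matrices, and put $\Omega_e=\sum_i|i\rangle\otimes|i\rangle$ in two copies of its space. Then

$$\chi_{\rho_e}(\sigma_u\sigma_v^{-1})=\langle\Omega_e|\rho_e(\sigma_u)\otimes\rho_e(\sigma_v)|\Omega_e\rangle.$$

Let $\Omega=\bigotimes_e\Omega_e$. The average over $S_k^V$ acts as an orthogonal projector $\Pi$, so $c_{\boldsymbol\rho}=\|\Pi\Omega\|^2\prod_ed_{\rho_e}\ge0$.

*Rationality.* For fixed $\mu\vdash n$ and large $k$, the character $\chi_{(k-n,\mu)}(\sigma)$ is a fixed polynomial in the numbers of cycles of $\sigma$ of lengths $1,\dots,n$ [25, Sec. I.7]. Equivalently, it is a polynomial in the numbers of fixed points of $\sigma,\dots,\sigma^n$. In particular $d_\rho$ is a polynomial in $k$.

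Following Ref. [26], expand a product of fixed-point counts as a sum, over tuples in $\{1,\dots,k\}$, of products of indicators $1[\sigma_v(i)=j]$. Group the tuples according to which entries coincide. Each of the finitely many patterns has expectation either zero or $(k)_a/\prod_v(k)_{a_v}$. Here $(k)_a$ is a falling factorial, $a$ counts distinct entries, and $a_v$ counts distinct constraints on $\sigma_v$. Hence $r_n$ is rational for large $k$.

*Part (i).* For $n=1_F$, the edges of $F$ carry $(k-1,1)$ and all others carry the trivial representation. Realize $(k-1,1)$ in $\mathbb R^k$ as the complement of the constants. Then $\Omega_e$ has components $\delta_{ij}-1/k$.

The vector $D=\bigotimes_v\sum_{i=1}^k|i\rangle^{\otimes\deg_Fv}$ is invariant under $S_k^V$. Let $\operatorname{comp}(F)$ be the number of components of $(V,F)$. Then

$$\langle D|\Pi\Omega\rangle=\sum_{i\in[k]^V}\prod_{uv\in F}\Big(\delta_{i_ui_v}-\frac1k\Big)=\sum_{B\subseteq F}(-1)^{|B|}k^{\operatorname{comp}(F\setminus B)-|B|}.$$

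Up to a power of $k$, this is the flow polynomial of $F$. Because $F$ is bridgeless, deleting the first edge of $B$ creates no new component. Every nonempty $B$ thus has exponent at most $\operatorname{comp}(F)-1$. The term $B=\emptyset$ dominates, and $\Pi\Omega\ne0$ for large $k$.

*Part (ii).* Take a term with $c_{\boldsymbol\rho}\ne0$ and a vertex set $U$. In (7), replace $\sigma_v$ by $\tau\sigma_v$ for $v\in U$, and average over $\tau\in S_k$. This leaves $c_{\boldsymbol\rho}$ unchanged, and only the edges of $F$ leaving $U$ depend on $\tau$.

If there were exactly one such edge, the average would vanish. If there are exactly two, Schur orthogonality makes it vanish unless they carry the same representation. So $F$ has no bridge, and $n_e=n_f$ whenever $\{e,f\}$ is a cut of $(V,F)$.

For $e\in F$, let $s(e)$ be the set of edges $f$ with $z_f=z_e$ for all $z\in\mathcal C(F)$. These sets partition $F$. Any two edges in the same set form a cut of $(V,F)$, so $n$ is a linear combination of the vectors $1_{s(e)}$.

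Finally, let $z$ be uniform in $\mathcal C(F)$. For $f\in F\setminus s(e)$, the bits $z_e$ and $z_f$ are independent and uniform. Therefore

$$1_{s(e)}=2\,\mathbb E_z\big[(2z_e-1)\,1_z\big],$$

which proves (ii). ∎

## Appendix D: Derivation of Eq. (5)

By (4),

$$y_k:=\log\frac{m_{k+1}}{m_k}=Xk+(1-b)\log k+o(1).$$

Let $\mathbb P_k$ be the law of $w_\Gamma$ reweighted by $w^k/m_k$. Under it, $w$ has mean $e^{y_k}$ and $1/w$ has mean $e^{-y_{k-1}}$. Markov's inequality shows that the interval $[e^{y_{k-1}}/4,\,4e^{y_k}]$ has $\mathbb P_k$-probability at least $1/2$.

For large $y$, take the least $k$ with $y_{k-1}>y+\log4$. Then $y_k=y+O(1)$ and $k=y/X+O(\log y)$. Undoing the reweighting gives the lower bound below, and Markov's inequality gives the upper bound:

$$\tfrac12\,m_k\,(4e^{y_k})^{-k}\le\operatorname{Prob}(w_\Gamma>e^y)\le m_k\,e^{-ky}.$$

The logarithm of the probability is thus $\log m_k-ky+O(y)$. Equation (4) and Stirling's formula turn this into (5). ∎

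## Appendix E: Uniformity at a fixed number of cycles

We prove Theorem 3(c). For fixed $b$ there are finitely many core graphs. A class is specified by a core graph, its lengths and $x_0$.

A moment sequence fixes $X$ and $\mathcal L$. Equation (10) does not use rational independence, and it shows that each core length is a difference of two elements of the finite set $\mathcal L\cap[0,X]$. The value of $x_0$ then follows from $X$. So only finitely many sets of parameters share a moment sequence.

Fix two core graphs, and use coordinates $t=(e^{x_0},(e^{x_e})_e)$ on the first and $t'$ on the second. The $\nu(\rho)$ are integers, so (7) and (9) show that each moment is a Laurent polynomial in these coordinates. The ring of Laurent polynomials is Noetherian. Finitely many of the equations $m_k(t)=m_k(t')$ therefore imply all the others, which gives $K$. A similar use of Noetherianity appears in Ref. [20].

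We need three standard properties of semialgebraic sets [27]:

- they are closed under projections and Boolean operations;
- the finite fibres of a semialgebraic family have bounded size;
- each is a finite union of connected real-analytic submanifolds.

The set of pairs $(t,t')$ with equal moments is semialgebraic and has finite fibres over $t$. This gives $N$.

By the proof of Theorem 3(a), equivalence means that $x_0=x_0'$ and that the core lengths match under one of finitely many edge bijections. This condition is semialgebraic too. Hence the set of $t$ having an inequivalent partner with the same moments is a finite union of connected analytic manifolds.

By Theorem 3(b), each of these manifolds is covered by the countably many closed sets $\{\gamma\cdot x=0\}$, where $\gamma$ is a nonzero integer vector on the core edges. By Baire's theorem, one of the functions $\gamma\cdot x$ vanishes on a nonempty open subset of the manifold. By analyticity it vanishes on the whole manifold.

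Finitely many relations therefore cover all exceptions, over all pairs of core graphs. Let $h$ bound the absolute values of their coefficients. Core lengths are sums over disjoint sets of original edges, so each such relation is also a relation among the original lengths with coefficients bounded by $h$. ∎
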